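\documentclass[11pt,letterpaper]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\newtheorem{theorem}{Theorem}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\Var}{Var}

\title{Counting Losses with Squares:\\ A Short Proof of the Power of Lookahead}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A worker who learns of a change in earnings ahead of time can adjust their spending before it happens. Nokhiz, Ruwanpathirana, Bhaskara and Venkatasubramanian measured this benefit: with square-root utility and incomes in $[0,Y]$, a lookahead of $k$ steps can be worth $\Omega(k\sqrt{Y})$ in total utility over every algorithm without lookahead.

We give a simpler proof of their theorem. Expanding one sum of squares bounds the lost utility from below by the squared error in guessing a single number. Until that number is revealed, each guess has mean squared error at least its variance. The argument covers randomized algorithms directly and needs no auxiliary lemma.
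\end{abstract}

\section{Introduction}
\label{sec:intro}

When hours can be cut without warning, a worker must decide how much to save before knowing whether the savings will be needed. Saving too little hurts if the cut comes, and saving too much hurts if it does not. How much utility does this cost, and can a clever spending rule avoid the cost?

Nokhiz, Ruwanpathirana, Bhaskara and Venkatasubramanian \cite{nrbv} study these questions in an online model of consumption. Their main result \cite[Theorem~1]{nrbv} says that the cost of lacking $k$ steps of notice can be linear in $k$, even for a worker who knows the income distribution and may randomize.

Their proof has several stages. Yao's principle reduces the problem to deterministic algorithms. An anti-concentration argument shows that total early consumption is far from its ideal value with constant probability. The triangle and Cauchy--Schwarz inequalities turn this into a bound on squared deviations, and a lemma on the strong concavity of the square root turns those into lost utility.

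In this paper we compare the \emph{square roots} of the two workers' consumptions. In these coordinates utility is linear and the budget is a sum of squares, so the quadratic loss comes straight from the budget. We can then take expectations term by term, and the stages above are no longer needed.

\paragraph{Contributions.} This paper offers the following.
\begin{itemize}
\item \textbf{A Shorter Proof:} The lower bound rests on two one-line calculations, \eqref{eq:square} and \eqref{eq:variance}. The only fact from probability that we use is that variances of independent random variables add.
\item \textbf{The Theorem at Full Strength:} We obtain an explicit bound for every lookahead $k\ge1$, every horizon $T\ge2$ and every randomized algorithm. The same two lines also apply to the income distribution used in \cite{nrbv}, where they improve the constant.
\end{itemize}

We review earlier work in \S\ref{sec:related} and fix the model in \S\ref{sec:model}. The theorem and its proof are in \S\ref{sec:theory}, and \S\ref{sec:discussion} discusses their scope.

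\section{Related Work}
\label{sec:related}

\paragraph{Consumption with Lookahead.}
The model and the theorem are due to \cite{nrbv}; our numbering and comparisons refer to the arXiv version. We keep two ideas from that proof: an income that stays at $Y$ and then moves to a random level, and an informed worker who consumes the average income at every step. What we replace is the analysis of the uninformed worker. Nokhiz and Ruwanpathirana \cite[Theorem~3]{nr} later restate the result together with its proof through Yao's principle. We know of no other proof.

\paragraph{Lower Bounds in Online Allocation.}
Using two inputs with a common beginning is a standard device. For example, Vaze \cite{vaze} uses two sequences of energy arrivals, one of which stops early, to bound competitive ratios in energy harvesting. The closest precedent we know for our second calculation is Bray's analysis of the multisecretary problem \cite[\S3]{bray}. There, the expected regret of a step is half the mean squared error in predicting the hindsight threshold, so it is at least half a variance.

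\paragraph{Square-Root Coordinates.}
Our first calculation is the familiar expansion relating Hellinger distance to Hellinger affinity; see \cite[Chapter~2]{tsybakov}. Square-root coordinates also appear in a regret lower bound of Bachoc, Cesa-Bianchi, Cesari and Colomboni \cite{bccc} for budget allocation with censored feedback. Both of our tools are thus known. Our contribution is to observe that together they prove the lookahead theorem.

\section{Consumption and Savings with Lookahead}
\label{sec:model}

We work in the setting in which \cite[Theorem~1]{nrbv} is proved: no initial assets, no discounting ($\beta=1$), and no gain or loss on savings ($R_t=1$). At each step $t=1,\dots,T$, a worker receives income $y_t\in[0,Y]$ and consumes $c_t\ge0$. Borrowing is not allowed, so consumption is \emph{feasible} when
\begin{equation}\label{eq:feasible}
\sum_{s=1}^{t}c_s\le\sum_{s=1}^{t}y_s\qquad\text{for all }t\le T.
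\end{equation}
The total utility is $\sum_{t=1}^T\sqrt{c_t}$. As in the proof in \cite{nrbv}, income can be spent in the step in which it arrives. A remark in \S\ref{sec:theory} covers income that is paid one step later.

An algorithm with \emph{lookahead $k$} chooses feasible consumption, with $c_t$ depending only on the incomes up to step $t+k$ and on a random seed independent of the incomes. Having \emph{no lookahead} means $k=0$. Every algorithm knows $T$, $Y$ and the distribution of the income sequence.

\section{Theoretical Analysis}
\label{sec:theory}

We now prove the lower bound. As in \cite{nrbv}, the hard instance is a distribution over income sequences, and the gap is measured in expectation.

\begin{theorem}[{Explicit form of \cite[Theorem~1]{nrbv}}]\label{thm:main}
Let $k\ge1$ and $T\ge2$ be integers, let $Y>0$, and put $m=\min\{k,\lfloor T/2\rfloor\}$. There are a distribution on income sequences in $[0,Y]^T$ and an algorithm with lookahead $k$, consuming $c_1,\dots,c_T$, with the following property. For every algorithm with no lookahead, possibly randomized, consuming $z_1,\dots,z_T$,
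\[
\E\left[\sum_{t=1}^T\sqrt{c_t}-\sum_{t=1}^T\sqrt{z_t}\right]\ge\frac{m\sqrt{Y}}{100}.
\]
\end{theorem}

The horizons considered in \cite{nrbv} are $T\ge k$. For these we have $m\ge k/3$, so the gap is $\Omega(k\sqrt Y)$.

\begin{proof}
Dividing all incomes and consumptions by $Y$ divides utilities by $\sqrt Y$, so assume $Y=1$. Let $x\in\{0,1\}$ be a fair coin, and set
\[
y_t=\begin{cases}1&\text{for }t\le m,\\ x&\text{for }t>m.\end{cases}
\]
Let $r\in(0,1]$ be the square root of the average income, so that the total income is $Tr^2$.

The worker with lookahead sees $y_{m+1}=x$ at step $1$, because $m\le k$, and consumes $c_t=r^2$ at every step. This is feasible: income never increases, so its average over any initial segment is at least $r^2$. The utility gap is therefore $G=Tr-\sum_t\sqrt{z_t}$.

The worker without lookahead spends at most $Tr^2$ in total. Hence
\begin{equation}\label{eq:square}
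\sum_{t=1}^T\bigl(r-\sqrt{z_t}\bigr)^2
=Tr^2-2r\sum_{t=1}^T\sqrt{z_t}+\sum_{t=1}^Tz_t
\le 2rG.
\end{equation}
In particular $G\ge0$, and so $2rG\le2G$. At a step $t\le m$ this worker has seen only incomes equal to $1$, so $z_t$ depends only on the seed and is independent of $r$. Keeping the first $m$ squares and taking expectations gives
\begin{equation}\label{eq:variance}
2\,\E[G]\ge\sum_{t=1}^m\E\bigl[(r-\sqrt{z_t})^2\bigr]
\ge\sum_{t=1}^m\Var\bigl(r-\sqrt{z_t}\bigr)
\ge m\Var(r).
\end{equation}
Finally, $r$ is equally likely to be $1$ or $\sqrt{m/T}\le1/\sqrt2$. Thus $\Var(r)\ge\frac14(1-1/\sqrt2)^2>\frac1{50}$, and $\E[G]\ge m/100$.
\end{proof}

Inequality \eqref{eq:square} holds for every feasible consumption sequence. It therefore also shows that consuming $r^2$ throughout is the unique optimum in hindsight. So the informed worker is never behind, and the theorem holds for any algorithm with lookahead $k$ that maximizes expected utility. By averaging, each algorithm without lookahead also loses at least $m\sqrt Y/100$, in expectation over its seed, on one of the two fixed income sequences.

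The two remarks below are not needed for Theorem~\ref{thm:main}. They check the argument against the other details of \cite{nrbv}.

\paragraph{Remark (the original instance).}
The distribution of $x$ entered only in the last line of the proof. Taking $T=k$ even and $x$ uniform on $[0,1]$ gives exactly the instance of \cite{nrbv}. Then $m=k/2$ and $r^2$ is uniform on $[\frac12,1]$, so
\[
\Var(r)=\frac34-\Bigl(\frac{4-\sqrt2}{3}\Bigr)^2=\frac{8\sqrt2}{9}-\frac54>\frac1{150}.
\]
By \eqref{eq:variance}, the expected gap is at least $k\sqrt Y/600$. The constants in the original proof give $k\sqrt Y/3456$.

\paragraph{Remark (income paid one step later).}
The model section of \cite{nrbv} describes assets by $a_{t+1}=R_t(a_t-c_t)+y_t$ with $0\le c_t\le a_t$. Read literally with $a_1=0$ and $R_t=1$, this replaces the right side of \eqref{eq:feasible} by $\sum_{s<t}y_s$. Both workers then consume nothing at step $1$, and steps $2,\dots,T$ are funded by $y_1,\dots,y_{T-1}$.

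For $T\ge5$, use the same incomes with $m=\min\{k+1,\lfloor(T-1)/2\rfloor\}$, and let $r^2$ be the average of $y_1,\dots,y_{T-1}$. As before, $\Var(r)>1/50$. The informed worker knows $x$ by step $2$ and can consume $r^2$ from then on. Inequality \eqref{eq:square} holds with sums over $t=2,\dots,T$ and with $(T-1)r^2$ in place of $Tr^2$. Since $z_2,\dots,z_m$ are independent of $r$, inequality \eqref{eq:variance} holds with $m-1$ terms. The expected gap is thus at least $(m-1)\sqrt Y/100$, which is at least $k\sqrt Y/600$ whenever $T\ge\max\{k,5\}$.

\section{Discussions and Limitations}
\label{sec:discussion}

The proof explains why the value of notice is linear. Each early choice $\sqrt{z_t}$ is a guess at the same unknown number $r$. In expectation each guess costs at least half the variance of $r$, whatever the worker does afterwards, and there are $m$ guesses to make. Like the original theorem, the argument has limits.

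\paragraph{Utility Function.}
The expansion \eqref{eq:square} is specific to the square-root utility for which the theorem is stated. In return, it holds for all nonnegative consumptions. The concavity estimate \cite[Lemma~1]{nrbv} is stated only for consumptions in $(0,Y)$, although a worker with savings may consume more than $Y$.

\paragraph{Income Model.}
Here and in \cite{nrbv}, the hard instance has one persistent shock. The theorem shows how large the cost of missing notice can be. It does not assert a linear gap for every income process.

\paragraph{Future Directions.}
We have not optimized the constant $1/100$. It would be interesting to find the best constant, and to see what a weighted form of \eqref{eq:square} yields under discounting and uncertain returns.

\end{document}
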